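\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\R}{\ensuremath{\mathbb R}}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A direct proof of the stability bound for equiangular daisy chain formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the stability theorem of Garcia de Marina, Jayawardhana and Cao for polygonal formations. The setting is a daisy chain of $n\geq 3$ first-order agents in the plane, with stationary end agents and a common turning angle $\theta^*\in(-\pi,\pi]$. The original proof passes to complex coordinates and quotes the spectrum of a tridiagonal Toeplitz matrix. We replace these steps by one application of the triangle inequality in a weighted maximum norm, together with its case of equality. The error system is exponentially stable if and only if $|\theta^*|<\frac{2\pi}{n-1}$. The original statement also admits equality, where we show that the system is stable but not asymptotically stable. The same estimate gives exponential stability for unequal angles, provided that each of them satisfies the strict bound.
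\end{abstract}

\end{frontmatter}

\section{Introduction}
In \emph{formation control}, a team of mobile agents has to reach a prescribed shape using measurements between neighbors (see the survey \cite{oh2015survey}). One of the sparsest sensing topologies for this task is the \emph{daisy chain}, where each inner agent senses only its predecessor and its successor. A linear law on this topology spreads the agents evenly between two fixed points (\cite{kvinto2012}). In \cite{GJC17}, rotational matrices are inserted in that law so that the chain turns by a prescribed angle at each inner agent. The main result of that work, its Theorem 2, determines the common turning angles $\theta^*$ for which the errors of $n$ agents are exponentially stable. The threshold is $\frac{2\pi}{n-1}$.

The proof in \cite{GJC17}, which is the only earlier one that we know of, has three steps. Firstly, a complex unitary change of coordinates splits the matrix of the error system into two tridiagonal Toeplitz matrices. Secondly, all the eigenvalues of these matrices are quoted from \cite{noschese2013}. Thirdly, stability is decided from the signs of the eigenvalues. The threshold therefore comes from the quoted formula.

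This paper proves the theorem without any of these steps. We stay in the original coordinates and estimate the solutions directly. Since rotations preserve lengths, the triangle inequality removes them from the problem, and one explicit solution shows that nothing is lost in doing so. This yields sufficiency, necessity and the exact rate together. The only other tools are the addition formula for the sine and the exponential series. The estimate does not need a symmetric or Toeplitz matrix, so it also gives a sufficient condition for unequal angles, a case that the original theorem does not cover.

One correction to the statement is needed. In \cite{GJC17} exponential stability is claimed for $|\theta^*|\leq\frac{2\pi}{n-1}$, but it fails at equality. We prove that the strict inequality characterizes exponential stability, and that the non-strict one characterizes Lyapunov stability.

The ideas behind our argument are classical. Estimating a matrix by weighted row sums goes back to \cite{gershgorin1931}, and was extended to blocks in \cite{feingold1962}. For matrices with nonnegative off-diagonal entries, it is well known that a positive eigenvector provides the best weights (see for instance Lemma 1 in \cite{davydov2021}). Our sine weights are the positive eigenvector of a path graph. They form the extremal sequence of a discrete Wirtinger inequality in \cite{fan1955}, and an elementary treatment of such inequalities in a similar spirit is due to \cite{redheffer1983}. Our contribution is to observe that this estimate is exact for the formation law. No result from these works is invoked in the proofs.

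We fix the notation and the norm in Section \ref{sec: not}, and derive the error system in Section \ref{sec: dai}. Section \ref{sec: pol} contains the proof of the theorem, followed by the extension to unequal angles. Two examples are worked out in Section \ref{sec: ex}, and Section \ref{sec: con} concludes.

\section{Notation and definitions}
\label{sec: not}
We write $\|\cdot\|$ for the Euclidean norm in $\R^2$, and
\begin{equation}
W(\alpha)\dfb\begin{bmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{bmatrix}
\end{equation}
for the rotation by $\alpha$. Thus $W(\alpha)+W(\alpha)^T=2\cos(\alpha)I_2$.

Given $n\geq3$, let
\begin{equation}
\varphi\dfb\frac{\pi}{n-1},\qquad s_k\dfb\sin(k\varphi).
\end{equation}
Then $s_0=s_{n-1}=0$, and for $k\in\{1,\dots,n-2\}$ we have $s_k>0$ and, by the addition formula,
\begin{equation}
s_{k-1}+s_{k+1}=2\cos(\varphi)\,s_k.
\label{eq: sine}
\end{equation}
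For a stacked vector $x$ of blocks $x_1,\dots,x_{n-2}\in\R^2$, we always set $x_0=x_{n-1}=0$, and we define the norm
\begin{equation}
\|x\|_s\dfb\max_{1\leq k\leq n-2}\frac{\|x_k\|}{s_k}.
\end{equation}
Note that $\|x_k\|\leq s_k\|x\|_s$ for all $k\in\{0,\dots,n-1\}$. The induced matrix norm is also denoted by $\|\cdot\|_s$. As the dimension is finite, the notions of stability do not depend on the choice of norm.

\section{Daisy chain frameworks and their error system}
\label{sec: dai}
Let $p_1,\dots,p_n\in\R^2$ be the positions of the agents, and let $z_k\dfb p_k-p_{k+1}$. For $k\in\{1,\dots,n-2\}$, let $\theta_k\in(-\pi,\pi]$ be the desired angle from $z_k$ to $z_{k+1}$, and define the error signal
\begin{equation}
e_k\dfb R_kz_k-R_k^Tz_{k+1},\qquad R_k\dfb W\left(\tfrac{\theta_k}{2}\right).
\label{eq: e}
\end{equation}
It vanishes exactly when $z_{k+1}=W(\theta_k)z_k$. Every value of the stacked vector $e$ is produced by some configuration, since (\ref{eq: e}) can be solved successively for $z_2,\dots,z_{n-1}$.

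The control law of \cite{GJC17}, with gain $c>0$, is
\begin{equation}
\dot p_{k+1}=c\,e_k,\qquad k\in\{0,\dots,n-1\},
\label{eq: law}
\end{equation}
where the convention $e_0=e_{n-1}=0$ says that the end agents do not move. Hence $\dot z_k=c(e_{k-1}-e_k)$, and differentiating (\ref{eq: e}) gives the error system\footnote{For equal angles, the block matrix displayed in \cite{GJC17} corresponds to (\ref{eq: err}) with $c=1$ and the opposite sign of the angle. Our results hold for every $c>0$ and do not depend on this sign.}
\begin{equation}
\dot e_k=c\left(R_ke_{k-1}+R_k^Te_{k+1}\right)-2c\cos\left(\tfrac{\theta_k}{2}\right)e_k,
\label{eq: err}
\end{equation}
for $k\in\{1,\dots,n-2\}$.

\section{Stability of polygonal formations in the plane}
\label{sec: pol}
In (\ref{eq: err}) each error is damped at the rate $2c\cos\frac{\theta_k}{2}$ and is driven by its two neighbors. We will see that the neighbors contribute a growth rate of at most $2c\cos\varphi$. Accordingly, define
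\begin{equation}
\lambda(\alpha)\dfb2c\left(\cos\frac{\alpha}{2}-\cos\varphi\right).
\end{equation}

\begin{thm}
\label{th: main}
Let $n\geq3$, $c>0$ and $\theta_k=\theta^*\in(-\pi,\pi]$ for all $k$. Every solution of (\ref{eq: err}) satisfies
\begin{equation}
\|e(t)\|_s\leq\exp\left(-\lambda(\theta^*)t\right)\|e(0)\|_s,\qquad t\geq0,
\label{eq: bound}
\end{equation}
and some nonzero solution attains equality for all $t\geq0$. Consequently, the origin of (\ref{eq: err}) is (globally) exponentially stable if and only if $|\theta^*|<\frac{2\pi}{n-1}$, and it is Lyapunov stable if and only if $|\theta^*|\leq\frac{2\pi}{n-1}$.
\end{thm}
\begin{pf}
Let $R=W(\frac{\theta^*}{2})$, and define the linear map $M$ by $(Mx)_k=Rx_{k-1}+R^Tx_{k+1}$. The solutions of (\ref{eq: err}) are
\begin{equation}
e(t)=\exp\left(-2ct\cos\tfrac{\theta^*}{2}\right)\exp(ctM)\,e(0).
\label{eq: sol}
\end{equation}
Rotations preserve lengths, so the triangle inequality and (\ref{eq: sine}) give
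\begin{equation}
\|(Mx)_k\|\leq(s_{k-1}+s_{k+1})\|x\|_s=2\cos(\varphi)\,s_k\|x\|_s.
\label{eq: tri}
\end{equation}
Thus $\|M\|_s\leq2\cos\varphi$. By the exponential series we have $\|\exp(ctM)\|_s\leq\exp(2ct\cos\varphi)$, and (\ref{eq: bound}) follows.

For equality, take any $u\neq0$ in $\R^2$ and let $v_k=s_kR^ku$, which vanishes at $k=0$ and $k=n-1$ as required. Then
\begin{equation}
(Mv)_k=(s_{k-1}+s_{k+1})R^ku=2\cos(\varphi)\,v_k,
\end{equation}
so $e(0)=v$ in (\ref{eq: sol}) gives $e(t)=\exp(-\lambda(\theta^*)t)\,v$.

Since $u$ can be arbitrarily small, the origin is exponentially stable exactly when $\lambda(\theta^*)>0$, and stable exactly when $\lambda(\theta^*)\geq0$. The cosine is strictly decreasing on $[0,\frac{\pi}{2}]$, so these conditions read $|\theta^*|<2\varphi$ and $|\theta^*|\leq2\varphi$. $\blacksquare$
\end{pf}

\begin{remark}
\label{rem: pos}
If $|\theta^*|<\frac{2\pi}{n-1}$, then by (\ref{eq: law}) and (\ref{eq: bound}) all the velocities decay exponentially. Integrating them shows that the positions converge exponentially to a configuration with $e=0$. This is a chain from $p_1(0)$ to $p_n(0)$ with $z_{k+1}=W(\theta^*)z_k$, as desired.
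\end{remark}

\begin{remark}
If $|\theta^*|=\frac{2\pi}{n-1}$, then each $v$ in the proof is a nonzero equilibrium of (\ref{eq: err}), so the origin is not asymptotically stable. This agrees with the eigenvalues $2\cos\frac{\theta^*}{2}+2\cos\frac{k\pi}{n-1}$ listed in \cite{GJC17}, of which the one with $k=n-2$ vanishes. What the original argument establishes is therefore also the strict bound.
\end{remark}

\subsection{Allowing unequal angles}
The estimate (\ref{eq: tri}) does not require the agents to use the same rotation. This leads to the following sufficient condition, which we do not claim to be necessary.

\begin{prop}
\label{pro: uneq}
Let $n\geq3$, $c>0$, $\theta_k\in(-\pi,\pi]$ and $\bar\theta\dfb\max_k|\theta_k|$. Every solution of (\ref{eq: err}) satisfies (\ref{eq: bound}) with $\bar\theta$ in place of $\theta^*$. In particular, the origin is globally exponentially stable if $\bar\theta<\frac{2\pi}{n-1}$.
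\end{prop}
\begin{pf}
Write (\ref{eq: err}) as $\dot e=c(N-2I)e$, where
\begin{equation}
(Nx)_k=R_kx_{k-1}+R_k^Tx_{k+1}+\left(2-2\cos\tfrac{\theta_k}{2}\right)x_k.
\end{equation}
The last coefficient lies in $[0,\,2-2\cos\frac{\bar\theta}{2}]$. Estimating the first two terms as in (\ref{eq: tri}), we obtain
\begin{equation}
\|N\|_s\leq2\cos\varphi+2-2\cos\tfrac{\bar\theta}{2}=2-\lambda(\bar\theta)/c.
\end{equation}
The claim follows from $e(t)=\exp(-2ct)\exp(ctN)e(0)$ and the exponential series. $\blacksquare$
\end{pf}

\section{Examples}
\label{sec: ex}
Consider first the regular hexagon simulated in \cite{GJC17}, here with stationary end agents. We have $n=6$ and $\theta^*=\frac{\pi}{3}$, so Theorem \ref{th: main} gives the exact worst-case rate
\begin{equation}
\lambda\left(\tfrac{\pi}{3}\right)=c\left(\sqrt3-\tfrac{1+\sqrt5}{2}\right)\approx0.114\,c.
\end{equation}
By Proposition \ref{pro: uneq}, exponential stability persists when the four inner agents choose their angles independently in $(-\frac{2\pi}{5},\frac{2\pi}{5})$.

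The second example confirms the correction at the threshold without using the dynamics of the errors. Take $n=5$ and $\theta^*=\frac{\pi}{2}=\frac{2\pi}{n-1}$. If $e=0$, then $z_3=-z_1$ and $z_4=-z_2$, so that $p_1-p_5=z_1+z_2+z_3+z_4=0$. In other words, the desired chain closes into a square. The end agents never move, and $p_1-p_5$ is a linear function of $z$ that vanishes whenever $e$ does, hence a linear function of $e$. Therefore $e(t)$ cannot tend to zero if $p_1(0)\neq p_5(0)$.

\section{Conclusions}
\label{sec: con}
We have derived the stability bound for daisy chain formations with stationary ends and a common turning angle from the triangle inequality and one identity for the sine. The argument gives the exact rate, and it shows that exponential stability holds precisely for $|\theta^*|<\frac{2\pi}{n-1}$. For unequal angles, the same strict bound on each angle is sufficient. A necessary and sufficient condition for that case is not addressed here.

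\end{document}
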